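\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\Nzero}{\mathbb N_0}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cT}{\mathcal T}
\DeclareMathOperator{\spn}{span}

\title{How Regular Must a Bellman State Be?\\
Discontinuous Encoders, Temporal Rank, and the Axiom of Choice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Xu proved that an exact autonomous continuation state for an absolutely summable weighted criterion needs as many real coordinates as the temporal Hankel rank, provided the state depends continuously on the reward stream. We ask how far this proviso can be relaxed when the updates and the readout remain continuous. The same sharp bound holds for every measurable encoder. On a closed state space it also holds for every bounded encoder, with no measurability assumption. Some condition is nevertheless necessary. Using the axiom of choice, we construct one real-valued encoder of $[0,1]$-valued streams for which every policy-evaluation backup with finitely many successors is a $C^\infty$ function of the successor states, and every product-continuous evaluation is a continuous function of the state. For unrestricted encoders, whether the weights $(n+1)^{-2}$ admit a finite-dimensional state is therefore independent of $\mathsf{ZF}+\mathsf{DC}$, assuming $\mathsf{ZF}$ is consistent.
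\end{abstract}

\section{Introduction}

A recursive evaluation of reward streams has three parts. An \emph{encoder} assigns a state to each continuation stream. \emph{Updates} transform the state when a reward is prefixed or continuations are mixed. A \emph{readout} turns the state into a value. The recursion itself applies only the updates and the readout, while the encoder specifies what the states mean.

Xu~\cite{xu} studied such recursions for the weighted criteria
\[
E_w(x)=\sum_{n\ge0}w_nx_n,\qquad w\in\ell^1,\quad x\in X=[0,1]^{\Nzero}.
\]
The main theorem of~\cite{xu} identifies the least dimension of a continuous encoder with the rank $r_w$ of the Hankel matrix $(w_{i+j})_{i,j\ge0}$. Its lower bound rests on continuity of the encoder, and discontinuous encodings are listed there among the ways to avoid it.

If all three parts may be discontinuous, any injection $X\to\R$ gives a scalar recursion. We keep the requirement that the updates and the readout be continuous, and ask what must then be assumed of the encoder.

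\subsection{Regularity conditions and main results}

The first main result, Theorem~\ref{thm:lower}, is a lower bound. Suppose the readout and the updates for all the contexts of~\cite{xu} are continuous on a state space $Z\subseteq\R^k$. Then $k\ge r_w$ in each of the following cases:
\begin{itemize}
\item[(a)] $Z$ is closed and the encoder is bounded;
\item[(b)] the encoder is measurable, in the sense of Lebesgue or of Baire.
\end{itemize}
Both conditions on the encoder are needed only on finite-dimensional slices of $X$. Case (a) shows that on a compact state space the rank bound holds for \emph{every} encoder. In that case the encoder need not supply a continuous image of a cube. Instead, we find nearly equal updates among uncountably many contexts, and use them to place arbitrarily fine lattices in the state space. Uncountability is essential: all prefixes together with any countable family of mixtures can be realized on a compact subset of the line (Proposition~\ref{prop:countable}).

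The second main result, Theorem~\ref{thm:universal}, is an example. Assuming the axiom of choice, there is an injection $z:X\to\R$ with a continuous left inverse such that, for every reward $c\in[0,1]$ and every finite probability vector $p$,
\[
z\Bigl(c\oplus\sum_{i=1}^m p_ix^i\Bigr)=T_{c,p}\bigl(z(x^1),\dots,z(x^m)\bigr)
\qquad\text{for some }T_{c,p}\in C^\infty(\R^m).
\]
Here $\oplus$ denotes prefixing and $X$ carries the product topology. One scalar state thus serves every product-continuous evaluation, including every weighted criterion of infinite rank. So the rank theorem becomes false if the hypothesis on the encoder is simply deleted, even for globally smooth backups with several successors. Corollary~\ref{cor:independence} shows that dependent choice does not suffice for such an example.

\subsection{Positioning and scope}

The pattern resembles that of Cauchy's functional equation, where boundedness or measurability excludes the solutions built from a Hamel basis~\cite{hamel}. The first step of case (b) is a standard argument from that subject~\cite{grosse,jarai}. The bound for bounded encoders and the scalar construction are the principal contributions. All results concern policy evaluation, and none concerns optimization over policies.

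Section~\ref{sec:setup} gives the definitions, Section~\ref{sec:lower} the lower bound, and Section~\ref{sec:universal} the construction. Section~\ref{sec:discussion} compares the results with earlier work.

\section{Setup and realization notions}\label{sec:setup}

\subsection{Streams, contexts, and temporal rank}

We work in $\mathsf{ZFC}$ except in Corollary~\ref{cor:independence}. Euclidean spaces carry the maximum norm $|\cdot|$. For $c\in[0,1]$ and $x\in X$, put
\[
c\oplus x=(c,x_0,x_1,\dots),\qquad Jx=0\oplus x,\qquad e=(1,0,0,\dots).
\]
For $u\in[0,1]^d$, the stream $u\oplus x$ consists of $u$ followed by $x$. A \emph{context} is a map
\[
B_{c,p,y}[x]=c\oplus\bigl(px+(1-p)y\bigr),\qquad c,p\in[0,1],\quad y\in X.
\]
Since $X$ is convex, these are exactly the one-hole contexts of~\cite{xu}, where each is shown to arise in a finite Markov decision process under nonstationary randomized policies.

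Let $S$ be the left shift. The \emph{temporal rank} of $w\in\ell^1$ is
\[
r_w=\dim\mathcal W_w,\qquad \mathcal W_w=\spn\{S^iw:i\ge0\}.
\]

\subsection{Realizations with arbitrary encoders}

\begin{definition}[Realization]
A \emph{realization} of $E:X\to\R$ in dimension $k$ consists of a set $Z\subseteq\R^k$ and an arbitrary map $z:X\to Z$ for which there exist a continuous readout $o:Z\to\R$ and, for each context $B$, a continuous update $T_B:Z\to Z$ with
\[
E(x)=o(z(x)),\qquad z(B[x])=T_B(z(x))\qquad(x\in X).
\]
\end{definition}

Taking $Z=z(X)$ and requiring $z$ to be continuous gives the definition in~\cite{xu}. As there, nothing is assumed about how $T_B$ varies with $B$. When $r_w<\infty$, the functionals $x\mapsto\langle a,x\rangle$, with $a$ running through a basis of $\mathcal W_w$, give a realization in dimension $r_w$~\cite{xu}. It has a continuous encoder, a compact state space, affine updates, and a linear readout. Every bound $k\ge r_w$ below is therefore attained when $r_w$ is finite.

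\begin{definition}[Slice conditions]
An encoder $z$ is \emph{slice bounded} if for every $d\ge1$ there is $y\in X$ such that
\[
[0,1]^d\ni u\longmapsto z(u\oplus y)
\]
is bounded on some nonempty open subset of $(0,1)^d$. It is \emph{slice measurable} if for every $d\ge1$ there is $y\in X$ such that this map is Lebesgue measurable or has the Baire property.
\end{definition}

Encoders that are Borel for the product or the sup-norm topology are slice measurable. This includes all encoders in the realization classes of~\cite{xu}. By the theorems of Fubini and Kuratowski--Ulam~\cite{oxtoby}, slice measurability also follows from measurability for the completed product Lebesgue measure, and from the Baire property on $X$.

\begin{table}[ht]
\centering\small
\caption{Least state dimension for $E_w$, $w\ne0$. All contexts are required except in the fourth row, which requires all prefixes and a given countable family of mixtures.}
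\smallskip
\begin{tabular}{@{}llcl@{}}
\hline
Encoder & Updates and readout & Dimension & Source\\
\hline
continuous & continuous & $r_w$ & \cite{xu}\\
slice bounded & continuous, $Z$ closed & $r_w$ & Theorem~\ref{thm:lower}(a)\\
slice measurable & continuous & $r_w$ & Theorem~\ref{thm:lower}(b)\\
bounded and Borel & continuous, $Z$ compact & $1$ & Proposition~\ref{prop:countable}\\
arbitrary & $C^\infty$ updates, continuous readout & $1$ & Theorem~\ref{thm:universal}\\
arbitrary & locally Lipschitz & $r_w$ & Remark~\ref{rem:lipschitz}\\
\hline
\end{tabular}
\end{table}

\section{Temporal rank bounds without encoder continuity}\label{sec:lower}

\begin{theorem}[Rank bound for bounded or measurable encoders]\label{thm:lower}
Let $w\in\ell^1$, and let $(Z,z)$ be a realization of $E_w$ in dimension $k$. Suppose that either
\begin{itemize}
\item[(a)] $Z$ is closed and $z$ is slice bounded, or
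\item[(b)] $z$ is slice measurable.
\end{itemize}
Then $k\ge r_w$. In particular, $k\ge r_w$ for every realization with a compact state space.
\end{theorem}

For topological spaces, $\dim$ denotes covering dimension. We use two classical facts \cite[Chapters IV and VI]{hw}.
\begin{itemize}
\item[(D1)] A subset of $\R^k$ has dimension at most $k$, with equality if and only if it has nonempty interior.
\item[(D2)] If $K$ is a compact metric space with $\dim K<m$, then every continuous map $K\to\R^m$ is a uniform limit of continuous maps that omit the value $0$.
\end{itemize}

\subsection{Fine lattices force dimension}

\begin{lemma}[Lattice lemma]\label{lem:lattice}
Let $K\subset\R^k$ be compact, let $m\ge1$, and let $\pi:K\to\R^m$ be continuous. Let $f:[-2,2]^m\to K$ be any map with $|\pi(f(t))-t|\le\frac12$ for all $t$. Suppose that for every $\delta>0$ there is a basis $v_1,\dots,v_m$ of $\R^m$ such that, for each $a$,
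\[
|v_a|<\delta\qquad\text{and}\qquad |f(t+v_a)-f(t)|<\delta
\quad\text{whenever }t,\,t+v_a\in[-2,2]^m.
\]
Then $\dim K\ge m$.
\end{lemma}

\begin{proof}
Suppose not. By (D2) there is a continuous $g:K\to\R^m$ with $|g-\pi|\le\frac12$ and $\eta:=\min_K|g|>0$. Choose $0<\delta\le1/m$ so that points of $K$ at distance at most $m\delta$ have $g$-values at distance less than $\eta$. Take a basis $v_1,\dots,v_m$ for this $\delta$.

Each cell of the lattice $\mathbb Zv_1+\dots+\mathbb Zv_m$ that meets $[-1,1]^m$ lies in $[-2,2]^m$. Define a continuous map $G:[-1,1]^m\to\R^m$ by interpolating the lattice values of $g\circ f$ multilinearly in the lattice coordinates. Then
\[
G(t)=\sum_\tau\mu_\tau(t)\,g(f(\tau)),\qquad t=\sum_\tau\mu_\tau(t)\,\tau,
\]
where $\tau$ runs over the vertices of a cell containing $t$ and the $\mu_\tau(t)$ are convex weights. Since $|g(f(\tau))-\tau|\le1$, the map $t\mapsto t-G(t)$ sends $[-1,1]^m$ into itself. By Brouwer's fixed-point theorem, $G$ has a zero.

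Consider a cell containing that zero. Any two of its vertices are joined by at most $m$ edges, so their $f$-values are within $m\delta$ of each other. The vectors $g(f(\tau))$ therefore form a set of diameter less than $\eta$ whose convex hull contains $0$. Each then has norm less than $\eta$, a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Put $r'=\dim\spn\{S^iw:i\ge1\}$, so that $r'\le r_w\le r'+1$. For $c\in[0,1]$, let $Z_c$ be the closure in $Z$ of $\{z(c\oplus x):x\in X\}$. We first show that
\begin{equation}\label{eq:fibre}
\dim Z_c\ge r'\qquad\text{for every }c\in[0,1].
\end{equation}

Fix $c$ and an integer $1\le m\le r'$. Choose $i_1,\dots,i_m\ge1$ for which the shifts $S^{i_a}w$ are linearly independent. Choose $d$ so large that
\[
L:\R^d\to\R^m,\qquad (Lu)_a=\sum_{n=0}^{d-1}w_{i_a+n}u_n,
\]
is surjective. Let $y$ be the tail that the slice condition provides for this $d$, and put
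\[
\zeta(u)=z(u\oplus y),\qquad \Phi(u)=z(c\oplus u\oplus y),\qquad
\pi=\bigl(o\circ T_J^{\,i_a-1}\bigr)_{a=1}^m .
\]
For $v\in[0,1]^d$, write $T_v$ for the update of $B_{c,1/2,v\oplus y}$. The realization identities give, for $u,v\in[0,1]^d$,
\begin{align}
T_v(\zeta(u))&=\Phi\bigl(\tfrac12(u+v)\bigr),\label{eq:mix}\\
\pi(\Phi(u))&=Lu+\kappa,\label{eq:observe}
\end{align}
where $\kappa$ does not depend on $u$.

In case (a), let $U\subseteq(0,1)^d$ be a nonempty open set on which $\zeta$ is bounded. In case (b), let $U=(0,1)^d$. Fix $u_0\in U$. Scaling a right inverse of $L$ gives a linear map $\Lambda:\R^m\to\R^d$ and $\lambda>0$ with
\[
L\Lambda=\lambda I,\qquad u(t):=u_0+\Lambda t\in U\quad\text{for }|t|\le2.
\]

\paragraph{Bounded encoders.}
The closure $C$ of $\zeta(U)$ in $\R^k$ is compact, and it lies in $Z$ because $Z$ is closed. For $\theta\in[0,1]$ put
\[
\gamma(\theta)=(\theta,\theta^2,\dots,\theta^m),\qquad F_\theta=T_{u(\gamma(\theta))}|_C .
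\]
The continuous maps $C\to\R^k$ form a separable space under the uniform norm. Hence the uncountable set of pairs $(\theta,F_\theta)$ has a point $(\theta_0,F_{\theta_0})$ that is not isolated in it. Define
\[
K=F_{\theta_0}(C),\qquad f(t)=F_{\theta_0}\bigl(\zeta(u(t))\bigr)\quad(|t|\le2).
\]
The set $K$ is compact, and $K\subseteq Z_c$ by \eqref{eq:mix} and continuity. By \eqref{eq:mix} and \eqref{eq:observe}, $\pi(f(t))=\frac\lambda2t+\kappa'$ for a constant $\kappa'$. Thus $\tilde\pi=\frac2\lambda(\pi-\kappa')$ satisfies $\tilde\pi(f(t))=t$.

Given $\delta>0$, choose distinct $\theta_1,\dots,\theta_m$, all different from $\theta_0$, such that
\[
\sup_C|F_{\theta_a}-F_{\theta_0}|<\delta,\qquad |v_a|<\delta,
\qquad\text{where }v_a=\gamma(\theta_a)-\gamma(\theta_0).
\]
The $v_a$ form a basis, since the Vandermonde determinant of $\theta_0,\dots,\theta_m$ is nonzero. Moreover $u(t+v_a)+u(\gamma(\theta_0))=u(t)+u(\gamma(\theta_a))$, so \eqref{eq:mix} gives
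\[
f(t+v_a)=F_{\theta_a}\bigl(\zeta(u(t))\bigr)\qquad\text{whenever }t,\,t+v_a\in[-2,2]^m .
\]
The right side is within $\delta$ of $f(t)$. Lemma~\ref{lem:lattice}, applied with $\tilde\pi$, yields $\dim Z_c\ge\dim K\ge m$.

\paragraph{Measurable encoders.}
We show that $\Phi$ is continuous on $(0,1)^d$. Let $u^n\to u^*$ in that cube, put $\tau_n=2(u^n-u^*)$, and let $N\subseteq(0,1)^d$ be an open ball centered at $u^*$. We claim that some $a\in N$ satisfies $\zeta(a+\tau_n)\to\zeta(a)$ along a subsequence.

If $\zeta$ has the Baire property, then $\zeta|_A$ is continuous for some comeager subset $A$ of $N$. Choose $a\in A$ outside the meager set $\bigcup_n((N\setminus A)-\tau_n)$. Then $a+\tau_n\in A$ for all large $n$.

If $\zeta$ is Lebesgue measurable, Lusin's theorem gives a compact $A\subset N$ of positive measure with $\zeta|_A$ continuous. The measure of $A\setminus(A-\tau_n)$ tends to zero. Along a suitable subsequence these measures sum to less than the measure of $A$. Some $a\in A$ then has $a+\tau_n\in A$ throughout that subsequence. This proves the claim.

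With $v=2u^*-a\in N$, equation \eqref{eq:mix} gives, along the subsequence,
\[
\Phi(u^n)=T_v(\zeta(a+\tau_n))\longrightarrow T_v(\zeta(a))=\Phi(u^*).
\]
As the sequence was arbitrary, $\Phi$ is continuous. By \eqref{eq:observe}, $t\mapsto\Phi(u(t))$ is a continuous injection of $[-2,2]^m$ into $Z_c$. Hence $\dim Z_c\ge m$, and \eqref{eq:fibre} holds in both cases.

\paragraph{The last coordinate.}
By \eqref{eq:fibre} and (D1), $k\ge r'$. It remains to exclude $k=r'=r_w-1$. In that case $S$ is not injective on the finite-dimensional space $\mathcal W_w$, so $e\in\mathcal W_w$. Write $e=\sum_i\alpha_iS^iw$ as a finite sum. The continuous function $\chi=\sum_i\alpha_i\,o\circ T_J^{\,i}$ satisfies $\chi(z(x))=x_0$, so it equals $c$ on $Z_c$. The sets $Z_c$ are therefore pairwise disjoint. By \eqref{eq:fibre} and (D1), each has nonempty interior in $\R^k$. But $\R^k$ does not contain uncountably many disjoint nonempty open sets. \qed

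\begin{remark}[Small readout errors]
For each integer $1\le m\le r'$ there is $\varepsilon>0$, depending only on $w$ and $m$, such that no $E$ with $\sup_X|E-E_w|\le\varepsilon$ has a realization on a compact subset of $\R^{m-1}$. To see this, run case (a) with $y=0$, $U=(0,1)^d$, and $u_0$ the center of the cube, and set $\varepsilon=\lambda/4$. Then \eqref{eq:observe} holds up to $\varepsilon$, so $|\tilde\pi(f(t))-t|\le\frac12$, which Lemma~\ref{lem:lattice} allows.
\end{remark}

\subsection{Countably many mixtures do not force the bound}

The lower bound in~\cite{xu} uses only the context $J$. No argument confined to $J$, or to any countable set of contexts, can prove Theorem~\ref{thm:lower}.

\begin{proposition}[Countable mixture families]\label{prop:countable}
Let $\mathcal P\subset[0,1]\times X$ be countable. There is a Borel injection of $X$ into the Cantor set that admits a continuous update for every $B_{c,p,y}$ with $c\in[0,1]$ and $(p,y)\in\mathcal P$, and a continuous readout for every product-continuous $E:X\to\R$.
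\end{proposition}

\begin{proof}
Let $\Gamma$ be the countable monoid of self-maps of $[0,1]$ generated by $g_{p,y,n}(t)=pt+(1-p)y_n$, for $(p,y)\in\mathcal P$ and $n\ge0$. Let $\operatorname{bin}(t)$ be the lexicographically largest binary expansion of $t$, and put
\[
z(x)=\bigl(\operatorname{bin}(g(x_n))\bigr)_{(g,n)\in\Gamma\times\Nzero}.
\]
This is a Borel map into a countably infinite product of two-point spaces, which is homeomorphic to the Cantor set. Block $(g,0)$ of $z(B_{c,p,y}[x])$ does not depend on $x$, and block $(g,n+1)$ is a copy of block $(g\circ g_{p,y,n},n)$ of $z(x)$. This rule is a continuous update. The blocks $(\mathrm{id},n)$ recover $x$ continuously, and composing with $E$ gives the readout.
\end{proof}

\subsection{Interpretation}

Storing digits evades the rank bound as long as only countably many mixtures must be supported. On a compact state space this threshold is exact. The proof of case (a) still works with $y=0$, $U=(0,1)^d$, and $c,\theta$ restricted to any uncountable subset of $[0,1]$. Hence, for each $w$, a suitable family of $\aleph_1$ contexts already forces dimension $r_w$.

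\section{A universal scalar continuation state}\label{sec:universal}

\begin{theorem}[Universal scalar state with smooth backups]\label{thm:universal}
Assume the axiom of choice. There exist a closed set $Z\subset\R$, a map $z:X\to Z$, and a continuous map $D:\R\to X$ with the following properties.
\begin{itemize}
\item[(i)] $D(z(x))=x$ for every $x\in X$.
\item[(ii)] For every $c\in[0,1]$ and every probability vector $p=(p_1,\dots,p_m)$, there is $T_{c,p}\in C^\infty(\R^m)$ with $T_{c,p}(Z^m)\subseteq Z$ and
\[
z\Bigl(c\oplus\sum_{i=1}^mp_ix^i\Bigr)=T_{c,p}\bigl(z(x^1),\dots,z(x^m)\bigr)
\qquad(x^1,\dots,x^m\in X).
\]
\end{itemize}
Consequently every product-continuous $E:X\to\R$, and in particular every $E_w$ with $w\in\ell^1$, has a realization on the state space $\R$ with $C^\infty$ updates.
\end{theorem}

For the last assertion, take $o=E\circ D$ and let the update of $B_{c,p,y}$ be $T_{c,(p,1-p)}(\,\cdot\,,z(y))$.

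The state will be a sequence of increasingly accurate roundings of the stream, each drawn from a finite alphabet. Ordinary rounding does not commute with addition and multiplication, so we first construct roundings that do. We then choose the alphabets so that each backup maps all but finitely many of them into themselves.

\subsection{Rounding real numbers by ring homomorphisms}

Fix a transcendence basis $\cT\subset(0,1)$ of $\R$ over $\Q$. Its elements are irrational, so each lies in exactly one open dyadic interval of length $2^{-\ell}$. In every such interval that meets $\cT$, select one element of $\cT$. Let $q_\ell(t)$ be the selected element in the interval containing $t$. Then $q_\ell$ has finite range, and
\[
|q_\ell(t)-t|\le2^{-\ell},\qquad q_\ell q_{\ell'}=q_\ell\quad(\ell'\ge\ell).
\]
We apply $q_\ell$ to tuples entrywise.

A \emph{box of level $\ell$} is a product $Q\subseteq(0,1)^d$ of open dyadic intervals of length $2^{-\ell}$. Let $\mathcal O(Q)$ be the ring of quotients of polynomials with rational coefficients whose denominator has no zero in $Q$. A \emph{formula of level $\ell$} is a Lipschitz, real-analytic function $\phi$ on such a box that satisfies a monic polynomial equation with coefficients in $\mathcal O(Q)$. Its \emph{values} are the numbers $\phi(\mathbf t)$ with $\mathbf t\in Q\cap\cT^d$, where entries of $\mathbf t$ may repeat.

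The analytic functions on $Q$ form an integral domain, so each monic equation has finitely many analytic solutions. Hence there are only countably many formulas. Let $R_\ell$ be the set of values of formulas of level $\ell$.

\begin{lemma}[Algebraic rounding]\label{lem:round}
The sets $R_\ell$ are increasing subrings of $\R$ that contain $\Q$ and have union $\R$. There are unital ring homomorphisms $\rho_\ell:R_\ell\to R_\ell$ such that
\begin{equation}\label{eq:rho}
\rho_\ell(\phi(\mathbf t))=\phi(q_\ell\mathbf t)
\end{equation}
for every value $\phi(\mathbf t)$ of a formula of level at most $\ell$.
\end{lemma}

\begin{proof}
Rational constants are formulas. The restriction of a formula to a dyadic sub-box is a formula, so $R_\ell\subseteq R_{\ell+1}$. If $\phi$ and $\psi$ are formulas of level $\ell$ on $Q$ and $Q'$, then so are $\phi(u)\pm\psi(u')$ and $\phi(u)\psi(u')$ on $Q\times Q'$, because integral elements form a ring. Thus $R_\ell$ is a ring.

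Every real $\alpha$ is algebraic over $\Q(\mathbf t)$ for some finite tuple $\mathbf t$ of distinct elements of $\cT$, and it is a simple root of its minimal polynomial. The analytic implicit function theorem continues this root to a neighborhood of $\mathbf t$. Restricting to a small enough box containing $\mathbf t$ gives a formula with value $\alpha$.

We claim that $\phi(\mathbf t)=0$ implies $\phi(q_\ell\mathbf t)=0$ for a formula of level $\ell$. Variables at which $\mathbf t$ has equal entries range over the same interval, and identifying them produces another formula. We may therefore assume that the entries of $\mathbf t$ are distinct, hence algebraically independent. Take a monic equation
\[
\phi^n+b_{n-1}\phi^{n-1}+\dots+b_0=0
\]
of least degree. Evaluation at $\mathbf t$ gives $b_0(\mathbf t)=0$, so $b_0=0$. If $\phi$ were not identically zero, we could cancel a factor $\phi$, obtaining either $1=0$ or a monic equation of smaller degree. Hence $\phi=0$, which proves the claim.

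Applied to $\phi(u)-\psi(u')$, the claim shows that \eqref{eq:rho}, for formulas of level $\ell$, defines a map on $R_\ell$. The sum and product formulas show that it is a homomorphism. For formulas of lower level, \eqref{eq:rho} follows by restriction to the level-$\ell$ box containing $\mathbf t$.
\end{proof}

\subsection{Rounding streams}

Identify a stream $x$ with $\sum_nx_ns^n$ in the field $\R((s))$ of formal Laurent series, so that $c\oplus x=ce+sx$. By Zorn's lemma there is a maximal subset $\cH\subseteq X$ that contains $e$ and is linearly independent over the field $\R(s)$ of rational functions. Let $W$ be the real span of $\cH$.

For each $\ell$, partition $\cH$ into finitely many classes according to $(\lfloor2^\ell h_i\rfloor)_{0\le i\le\ell}$. Select one element of each class, and let $q_\ell h$ be the selected element in the class of $h$. The partitions refine one another, so again $q_\ell q_{\ell'}=q_\ell$ for $\ell'\ge\ell$. On the $R_\ell$-span of $\cH$, define
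\[
\rho_\ell\Bigl(\sum_h\alpha_hh\Bigr)=\sum_h\rho_\ell(\alpha_h)\,q_\ell h .
\]
This map is additive and satisfies $\rho_\ell(\alpha a)=\rho_\ell(\alpha)\rho_\ell(a)$ for $\alpha\in R_\ell$.

Enumerate all formulas as $\phi_1,\phi_2,\dots$. For an integer $b\ge1$, called a \emph{budget}, let $G_b$ be the set of values of $\phi_1,\dots,\phi_b$, and let $\ell(b)$ be the largest of their levels. Let $W_b$ consist of all sums of at most $2^b$ terms of the form
\[
\alpha_1\cdots\alpha_nh,\qquad 0\le n\le b,\quad \alpha_i\in G_b,\quad h\in\cH,
\]
including the empty sum. The sets $G_b$ increase to $\R$, and the sets $W_b$ increase to $W$.

\begin{lemma}[Budgets]\label{lem:budget}
Let $b\ge1$.
\begin{itemize}
\item[(i)] A sum of $d\ge1$ terms $\alpha a$, with $\alpha\in G_b$ and $a\in W_b$, lies in $W_{b+d}$.
\item[(ii)] If $\ell'\ge\ell\ge\ell(b)$, then $\rho_\ell$ maps each of $G_b$ and $W_b$ onto a finite subset of itself, and $\rho_\ell\rho_{\ell'}=\rho_\ell$ on both sets.
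\item[(iii)] For each coordinate $i$, $\sup_{a\in W_b}|(\rho_\ell a-a)_i|\to0$ as $\ell\to\infty$.
\end{itemize}
\end{lemma}

\begin{proof}
Part (i) follows by counting terms and factors. For $G_b$, part (ii) follows from \eqref{eq:rho} and the properties of $q_\ell$. For $W_b$, apply this factor by factor. For (iii), the set $G_b$ is bounded, and $\rho_\ell$ moves its elements uniformly by $O(2^{-\ell})$, because $\phi_1,\dots,\phi_b$ are Lipschitz. Also $|(q_\ell h-h)_i|\le2^{-\ell}$ for $\ell\ge i$, and the numbers of terms and factors are bounded.
\end{proof}

By maximality of $\cH$, every $x\in X$ has a unique finite expansion $x=\sum_hf_h(s)h$ with $f_h\in\R(s)$. Let $f_{h,n}$ be the coefficient of $s^n$ in the Laurent series of $f_h$, and put
\[
a_n(x)=\sum_hf_{h,n}\,h\in W\qquad(n\in\mathbb Z).
\]
Comparing coefficients, and using uniqueness of the expansion, gives
\begin{align}
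x_t&=\sum_{n\le t}\bigl(a_n(x)\bigr)_{t-n},\label{eq:recover}\\
a_n\Bigl(c\oplus\sum_ip_ix^i\Bigr)&=\mathbf 1_{\{n=0\}}\,ce+\sum_ip_i\,a_{n-1}(x^i).\label{eq:coef}
\end{align}

\begin{lemma}[A common growth bound]\label{lem:growth}
For each $x\in X$ and all sufficiently large $j$, we have $a_n(x)=0$ for $n<-j$ and $a_n(x)\in W_{j^2}$ for $n\le j$.
\end{lemma}

\begin{proof}
Write the finitely many nonzero $f_h$ as Laurent polynomials divided by a common denominator $1-\lambda_1s-\dots-\lambda_ds^d$, with $d\ge1$. Then $a_n(x)=0$ for all sufficiently negative $n$, and there is $n_0\ge0$ with
\[
a_n(x)=\sum_{i=1}^d\lambda_i\,a_{n-i}(x)\qquad(n>n_0).
\]
Choose $b$ with all $\lambda_i\in G_b$ and with $a_n(x)\in W_b$ for $n\le n_0$. By Lemma~\ref{lem:budget}(i) and induction, $a_n(x)\in W_{b+dn}$ for $n\ge0$. Finally, $b+dj\le j^2$ for large $j$.
\end{proof}

\subsection{The state space and the decoder}

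For $j\ge1$ put $M_j=3(j+1)^2$. By Lemma~\ref{lem:budget}(iii), we can choose increasing levels $\ell_j\ge\ell(M_j)$ such that $\sigma_j:=\rho_{\ell_j}$ satisfies
\begin{equation}\label{eq:accuracy}
|(\sigma_ja-a)_i|\le2^{-j}\qquad(a\in W_{M_j},\ 0\le i\le2j+1).
\end{equation}
Let $b_j(n)=j(n+2j)$, so that $j^2\le b_j(n)\le3j^2$ for $|n|\le j$. The $j$th \emph{alphabet} $A_j$ consists of all sequences $\mathbf a=(a_n)_{n\le j}$ with
\[
a_n=0\quad(n<-j),\qquad a_n\in\sigma_j\bigl(W_{b_j(n)}\bigr)\quad(|n|\le j).
\]
By Lemma~\ref{lem:budget}(ii), $A_j$ is finite, and all entries of elements of $A_{j+1}$ lie in $W_{M_j}$. Adjoin a symbol $*$, and define $\delta_j:A_{j+1}\cup\{*\}\to A_j\cup\{*\}$ by
\[
\delta_j(\mathbf a)=
\begin{cases}
(\sigma_ja_n)_{n\le j}&\text{if $\mathbf a\ne*$ and this sequence belongs to $A_j$,}\\
*&\text{otherwise.}
\end{cases}
\]
The abstract state space is
\[
\cK=\Bigl\{\xi\in\prod_{j\ge1}\bigl(A_j\cup\{*\}\bigr):\ \xi_j=\delta_j(\xi_{j+1})\text{ for all }j\Bigr\}\setminus\{(*,*,\dots)\},
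\]
with the product of the discrete topologies. Let $\nu(\xi)$ be the least $j$ with $\xi_j\ne*$. Then $\xi_j\ne*$ for all $j\ge\nu(\xi)$, and each level set of $\nu$ is compact and open.

Any tail $(\xi_j)_{j\ge j_1}$ with $\xi_j\in A_j$ and $\xi_j=\delta_j(\xi_{j+1})$ extends to exactly one element of $\cK$. For $x\in X$, let $\xi(x)\in\cK$ be the element with
\begin{equation}\label{eq:encoder}
\xi_j(x)=\bigl(\sigma_ja_n(x)\bigr)_{n\le j}\qquad\text{for all sufficiently large }j.
\end{equation}
These sequences lie in $A_j$ by Lemma~\ref{lem:growth}, and they are compatible by Lemma~\ref{lem:budget}(ii).

\begin{lemma}[Decoder]\label{lem:decoder}
For each $t\ge0$ there is a continuous $D_t:\cK\to\R$ with $D_t(\xi(x))=x_t$ for all $x\in X$.
\end{lemma}

\begin{proof}
For $j\ge t$ and a finitely supported sequence $\mathbf a=(a_n)_{n\le j}$ in $W$, put $\Sigma_t(\mathbf a)=\sum_{n\le t}(a_n)_{t-n}$. Suppose the entries lie in $W_{M_j}$ and vanish for $n<-j-1$. By \eqref{eq:accuracy}, applying $\sigma_j$ to every entry changes $\Sigma_t$ by at most $(2j+2)2^{-j}$. In particular,
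\[
|\Sigma_t(\xi_{j+1})-\Sigma_t(\xi_j)|\le(2j+2)2^{-j}\qquad\bigl(j\ge\max\{t,\nu(\xi)\}\bigr).
\]
The locally constant functions $\xi\mapsto\Sigma_t(\xi_j)$ therefore converge uniformly on each level set of $\nu$, so their limit $D_t$ is continuous. The same estimate, with \eqref{eq:recover}, \eqref{eq:encoder}, and Lemma~\ref{lem:growth}, gives $|\Sigma_t(\xi_j(x))-x_t|\le(2j+2)2^{-j}$ for large $j$.
\end{proof}

\subsection{Backups on the finite alphabets}

Fix $c$ and $p=(p_1,\dots,p_m)$. Choose $j_0\ge m+1$ with $c,p_1,\dots,p_m\in G_{j_0}$. For $j\ge j_0$ and $\mathbf a^1,\dots,\mathbf a^m\in A_j$, define
\begin{equation}\label{eq:beta}
\beta_j(\mathbf a^1,\dots,\mathbf a^m)_n
=\mathbf 1_{\{n=0\}}\,\sigma_j(ce)+\sum_{i=1}^m\sigma_j(p_i)\,a^i_{n-1}\qquad(n\le j).
\end{equation}

\begin{lemma}[Invariance and compatibility]\label{lem:backup}
For $j\ge j_0$, the map $\beta_j$ sends $A_j^m$ into $A_j$. If $\mathbf a^i\in A_{j+1}$ and $\delta_j\mathbf a^i\ne*$ for all $i$, then
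\[
\delta_j\beta_{j+1}(\mathbf a^1,\dots,\mathbf a^m)=\beta_j(\delta_j\mathbf a^1,\dots,\delta_j\mathbf a^m).
\]
\end{lemma}

\begin{proof}
The entry \eqref{eq:beta} vanishes for $n\le-j$. For $-j<n\le j$, write $a^i_{n-1}=\sigma_j(\tilde a^i)$ with $\tilde a^i\in W_{b_j(n-1)}$. The entry is then the image under $\sigma_j$ of
\[
\mathbf 1_{\{n=0\}}\,ce+\sum_ip_i\tilde a^i\ \in\ W_{b_j(n-1)+m+1}\ \subseteq\ W_{b_j(n)} .
\]
Here we used Lemma~\ref{lem:budget}(i), $b_j(n-1)\ge j_0$, and $b_j(n)-b_j(n-1)=j\ge m+1$.

For the second assertion, apply $\sigma_j$ to the entries $n\le j$ of $\beta_{j+1}(\mathbf a^1,\dots,\mathbf a^m)$. This may be done term by term and factor by factor, since $\sigma_{j+1}(p_i)\in G_{j_0}$ and $a^i_{n-1}\in W_{M_j}$. Because $\sigma_j\sigma_{j+1}=\sigma_j$ at $ce$ and at each $p_i$, the result is $\beta_j(\delta_j\mathbf a^1,\dots,\delta_j\mathbf a^m)$. This sequence lies in $A_j$ by the first assertion, so $\delta_j$ does not return $*$.
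\end{proof}

By the lemma there is a unique map $\beta:\cK^m\to\cK$ with
\begin{equation}\label{eq:thread}
\beta(\xi^1,\dots,\xi^m)_j=\beta_j(\xi^1_j,\dots,\xi^m_j)
\qquad\text{for }j\ge\max\{j_0,\nu(\xi^1),\dots,\nu(\xi^m)\}.
\end{equation}
It satisfies
\begin{equation}\label{eq:intertwine}
\xi\Bigl(c\oplus\sum_ip_ix^i\Bigr)=\beta\bigl(\xi(x^1),\dots,\xi(x^m)\bigr),
\end{equation}
because by \eqref{eq:coef} and \eqref{eq:encoder} the two sides have the same $j$th component for all large $j$.

\subsection{Embedding in the line}

We use the following case of Whitney's extension theorem~\cite{whitney}, in which all prescribed derivatives are zero. Let $A\subseteq\R^m$ be closed and let $f:A\to\R$. Suppose that, for every integer $q\ge0$, $|f(u)-f(u')|=o(|u-u'|^q)$ as $|u-u'|\to0$, uniformly on compact subsets of $A$. Then $f$ extends to a $C^\infty$ function on $\R^m$.

\begin{proof}[Proof of Theorem~\ref{thm:universal}]
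List the pairs $(j,n)$ with $j\ge1$ and $|n|\le j$ in lexicographic order, and number these \emph{positions} $N=1,2,\dots$. The symbol of $\xi$ at $(j,n)$ is the $n$th entry of $\xi_j$, or $*$ if $\xi_j=*$. Label the finitely many possible symbols at position $N$ by $0,\dots,\Delta_N$, and let $d_N(\xi)$ be the label for $\xi$. Put $\varepsilon_0=1$, and choose $\varepsilon_N\in(0,1]$ recursively so that
\[
\Delta_N\varepsilon_N\le2^{-N-1}\min_{0\le M<N}\varepsilon_M^M .
\]
Then $\sum_{N>M}\Delta_N\varepsilon_N\le\frac12\varepsilon_M^M$ for all $M\ge0$. Define
\[
\iota(\xi)=2\nu(\xi)+\sum_{N\ge1}d_N(\xi)\varepsilon_N\ \in\ \bigl[2\nu(\xi),\,2\nu(\xi)+\tfrac12\bigr].
\]
If $\nu(\xi)=\nu(\xi')$, then
\begin{align}
|\iota(\xi)-\iota(\xi')|&\ge\varepsilon_N/2&&\text{if their symbols first differ at position $N$,}\label{eq:sep}\\
|\iota(\xi)-\iota(\xi')|&\le\varepsilon_N^N&&\text{if their symbols agree through position $N$.}\label{eq:close}
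\end{align}
Thus $\iota$ maps the compact level sets of $\nu$ continuously and injectively into a locally finite family of disjoint intervals. It is a homeomorphism of $\cK$ onto a closed set $Z\subset\R$. Put $z(x)=\iota(\xi(x))$.

For (i), extend each $D_t\circ\iota^{-1}$ continuously to $\R$ by Tietze's theorem, and truncate its values to $[0,1]$. These functions are the coordinates of $D$.

For (ii), let $T:Z^m\to Z$ correspond to $\beta$ under $\iota$. By \eqref{eq:intertwine}, it suffices to verify Whitney's condition for $T$. Fix $j_1\ge j_0$, and consider two distinct input tuples all of whose components have $\nu\le j_1$. This covers any compact subset of $Z^m$ when $j_1$ is large.

Suppose their images in $Z^m$ are at distance $\eta<1$, so that corresponding components have equal $\nu$. Let $N$, corresponding to the pair $(j,n)$, be the first position at which some two corresponding components differ. By \eqref{eq:sep}, $\varepsilon_N\le2\eta$. Hence $N\to\infty$ uniformly as $\eta\to0$, and we may assume $j>j_1$.

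The inputs agree in alphabet $j-1$. By \eqref{eq:thread} so do the outputs, and their common value there is not $*$. The outputs therefore agree in all earlier alphabets and have equal $\nu$. In alphabet $j$, the inputs agree at all indices below $n$, so by \eqref{eq:beta} the outputs agree at all indices up to \emph{and including} $n$. By \eqref{eq:close}, the two values of $T$ differ by at most
\[
\varepsilon_N^N\le(2\eta)^N .
\]
This is $o(\eta^q)$ for every $q$, so $T$ extends to $T_{c,p}\in C^\infty(\R^m)$.
\end{proof}

\subsection{Consequences}

\begin{corollary}[Convergent scalar policy evaluation]
Let $P$ be an $m\times m$ stochastic matrix, let $r\in[0,1]^m$, and let $g^i=((P^tr)_i)_{t\ge0}$. With the maps constructed above, put $\mathbf T(v)_i=T_{r_i,P_{i\cdot}}(v)$. Then $\mathbf T^nv\to(z(g^i))_{i=1}^m$ for every $v\in Z^m$. Hence $E(D((\mathbf T^nv)_i))\to E(g^i)$ for every product-continuous $E$.
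\end{corollary}

\begin{proof}
Since $g^i=r_i\oplus\sum_kP_{ik}g^k$, the vector $v^*=(z(g^i))_i$ is fixed by $\mathbf T$. For all large $j$, equation \eqref{eq:thread} applies in alphabet $j$ along the whole orbits of $v$ and $v^*$. By \eqref{eq:beta} and induction, after $n$ steps the two orbits agree in that alphabet at all indices below $n-j$. After $2j+1$ steps they agree in alphabet $j$, and hence in all earlier ones. This is convergence in $\cK^m$.
\end{proof}

\begin{corollary}[Independence]\label{cor:independence}
Let $w_n=(n+1)^{-2}$. If $\mathsf{ZF}$ is consistent, then the statement that $E_w$ has a realization in some finite dimension is neither provable nor refutable in $\mathsf{ZF}$ with the axiom $\mathsf{DC}$ of dependent choice.
\end{corollary}

\begin{proof}
The statement holds in $\mathsf{ZFC}$ by Theorem~\ref{thm:universal}. Shelah~\cite{shelah} proved that if $\mathsf{ZF}$ is consistent, then so is $\mathsf{ZF}+\mathsf{DC}$ together with the assertion that every set of reals has the Baire property. That assertion passes to $[0,1]^d$, which has a comeager subset homeomorphic to the irrationals. It therefore makes every encoder slice measurable.

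The Baire case of Theorem~\ref{thm:lower} is valid in $\mathsf{ZF}+\mathsf{DC}$. It uses only countable choices, the Baire category theorem in $\R^d$, and (D1) for homeomorphic images of cubes, which follows from invariance of domain. Since $r_w=\infty$~\cite{xu}, no finite-dimensional realization exists in Shelah's model.
\end{proof}

\begin{remark}[The readout cannot also be smooth]\label{rem:lipschitz}
If $o$ and $T_J$ are both locally Lipschitz, then $k\ge r_w$ for every encoder. Indeed, if $S^{i_1}w,\dots,S^{i_m}w$ are independent, then $(o\circ T_J^{\,i_a})_{a=1}^m$ maps $Z$ onto a set with interior in $\R^m$. Locally Lipschitz maps do not increase Hausdorff dimension, so $k\ge m$. Thus the readout for $E_w$ in Theorem~\ref{thm:universal} cannot be locally Lipschitz when $r_w\ge2$.
\end{remark}

\subsection{Interpretation}

A backup performs a bounded amount of arithmetic and also delays the stream by one stage. In alphabet $j$ the budget grows by $j$ per stage, so for large $j$ the delay pays for the arithmetic. The same delay makes the backups smooth. The index $\nu$ records how far one must go before a stream fits the budgets, and it is the unbounded part of the state. By Theorem~\ref{thm:lower}(a), this unboundedness is unavoidable: the encoder must be unbounded on every nonempty open subset of $X$.

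\section{Related work and discussion}\label{sec:discussion}

\subsection{Relation to realization and regularity theories}

The contexts, the temporal rank, the affine realization, and the lower bound for continuous encoders are taken from Xu~\cite{xu}, who builds on classical Hankel realization theory~\cite{fliess,sontag}. Theorem~\ref{thm:lower} contains that lower bound for the realization classes defined there. The two proofs use regularity in different places. Xu's argument needs no continuity of the updates and only one context. Ours needs continuous updates for uncountably many contexts and no continuity of the encoder. Other recent topological bounds on recurrent memory also assume a continuous encoder~\cite{alvarez,qureshi}. We know of no earlier rank bound for arbitrary encoders under merely continuous updates and readout.

That measurable solutions of equations such as \eqref{eq:mix} are continuous is a well-known principle; see Grosse-Erdmann~\cite{grosse} and J\'arai~\cite{jarai}. The device of translating a subsequence into a set of positive measure goes back to Kestelman~\cite{kestelman}. We claim no novelty for that step. Writing real numbers as values of countably many analytic algebraic functions on a transcendence basis is a technique from the theory of countable colorings of Euclidean space; see Schmerl~\cite{schmerl}. Here it is combined with the budgets and the delay to obtain a locally compact state space.

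Computable analysis makes arithmetic continuous on digit strings through redundant representations, such as signed digits~\cite{weihrauch}. These are not encoders in the present sense, since one stream has many names. Theorem~\ref{thm:universal} assigns exactly one state to each stream. Finally, Zame~\cite{zame} and Lauwers~\cite{lauwers} showed that equitable Paretian orderings of infinite utility streams require nonconstructive objects. Corollary~\ref{cor:independence} is in the same spirit, except that the criterion is explicit and only its recursive representation depends on choice.

\subsection{Scope and limitations}

Theorem~\ref{thm:universal} is an existence result and gives no numerical method. Each backup is smooth in the successor states, but no regularity in $(c,p)$ is asserted, in keeping with the definition in~\cite{xu}. Theorem~\ref{thm:lower} is proved for weighted criteria with $w\in\ell^1$ and for exact update identities. Closedness cannot be omitted from its case (a): composing the universal encoder with $\arctan$ gives a bounded scalar realization on an open interval.

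\section{Conclusion}

When the readout and all context updates are continuous, temporal Hankel rank remains the exact state dimension of an absolutely summable weighted criterion for all measurable encoders, and for all encoders into compact state spaces. Without such a restriction, and with the axiom of choice, a single coordinate with smooth backups suffices. For $0\ne w\in\ell^1$, the least dimension of a realization is
\[
\boxed{\ r_w\ \text{ on compact state spaces},\qquad 1\ \text{ on closed state spaces}.\ }
\]

\end{document}
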